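# An Attributive Logic of Collected, Counted and Nested Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manandhar (1994) proved that consistency is decidable for feature terms with set descriptions and set operations. We extend this result to a logic with full negation, unrestricted universal quantification, linear cardinality constraints and *collections*, which unite the values of an attribute over all nodes that satisfy a term. Consistency is 2NEXPTIME-complete over finite interpretations and over arbitrary ones, where all infinite sizes count as equal. The same holds over finite interpretations with extensional set nodes, which carry only a membership attribute and are determined by their members. The lower bound uses the recent NEXPTIME-hardness of prequadratic Diophantine systems. Adding disjoint collections, or power sets in the extensional case, makes consistency undecidable.

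**Subject Areas:** feature logic, set descriptions, cardinality constraints

## 1 Introduction

Sets occur throughout HPSG [Pollard and Sag, 1994] and LFG [Kaplan and Bresnan, 1982], where they hold gaps, quantifiers, adjuncts and conjuncts. Manandhar [1994] modelled them by multi-valued attributes, gave a decision procedure for the resulting logic and showed that consistency is NP-complete.

That logic confines negation and universal quantification to simple terms, and its set operations take as arguments only the attribute values of named nodes. Grammars ask for more. The gaps of a phrase $x$ are those of its daughters, less the ones bound at $x$. When the daughters themselves form a set, we would like to write

$$x\sqcap\big(\mathit{slash}=\mathit{slash}(\mathit{dtrs}(x))-\mathit{bind}\big).\tag{1}$$

Here $\mathit{slash}(\mathit{dtrs}(x))$ *collects* the values of an unknown number of nodes. One may also want to compare sizes, as in "no daughter has more gaps than $x$ has binders", or to form sets of sets.

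Two later logics go part of the way. $\mathcal{ALCSCC}^{++}$ lets every node compare its attribute values in size with arbitrary definable sets, but it has no collections [Baader, Bednarczyk and Rudolph, 2020]. QFBAPA-Rel has images under relations, but it compares sizes only globally [Yessenov, Piskac and Kuncak, 2010]. Both are NEXPTIME-complete over finite interpretations, and neither has extensional sets of sets. The obvious way to join them is to add inverse attributes to $\mathcal{ALCSCC}^{++}$, and Baader et al. show that this is undecidable.

We show that collections, unrestricted size comparisons and all of Manandhar's constructs can nevertheless be combined and closed under negation. Consistency is decidable, and 2NEXPTIME-complete, in each of three settings:

1. arbitrary interpretations, with sizes in $\mathbb N\cup\{\infty\}$;
2. finite interpretations;
3. finite interpretations with extensional set nodes, as defined in section 2.

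The improvement is in the scope of the decision procedure; Manandhar's fragment of course keeps its NP bound. By the nondeterministic time hierarchy theorem, our consistency problem has no polynomial-time reduction to either of the two logics above.

## 2 The logic of set descriptions and collections

We use variables $x,y$, atoms $a$, constants $c$, primitive concepts $C$ and relation symbols $f,g,h$. Terms $T$, set expressions $s$ and size expressions $\ell$ are defined by

$$
\begin{array}{lll}
T\longrightarrow & x\mid a\mid c\mid C\mid \neg T\mid T\sqcap T'\\
&\mid f:\{T_1,\dots,T_n\} &\text{set description}\\
&\mid \ell\le\ell' &\text{comparison}\\
&\mid q\ \mathrm{dvd}\ \ell &\text{divisibility}\\
&\mid s(T) &\text{collection}\\
s\longrightarrow & f\mid T\mid \overline s\mid s\cap s'\\
\ell\longrightarrow & b_0+b_1|s_1|+\dots+b_n|s_n|
\end{array}
$$

The integers $b_i\ge0$ and $q\ge1$ are written in binary.

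An **interpretation** $I$ has a non-empty universe $U$ of *nodes*. It gives each relation symbol a binary relation, each primitive concept a set of nodes, and each variable, atom and constant a singleton. Distinct atoms denote distinct nodes, as do distinct constants, and no relation leads out of an atom. We interpret only the symbols of the term at hand. For Manandhar's terms this makes no difference, since unused names can be given new isolated nodes.

A term denotes a set $[\![T]\!]\subseteq U$. A set expression denotes a set $s^I(e)\subseteq U$ at each node $e$.

- $f^I(e)$ is the set of $f$-successors of $e$, and $T^I(e)=[\![T]\!]$.
- Negation and the bar denote complement in $U$, and $\sqcap$ and $\cap$ denote intersection.
- $e\in[\![f:\{T_1,\dots,T_n\}]\!]$ iff $f^I(e)=\{e_1,\dots,e_n\}$ for some $e_i\in[\![T_i]\!]$, not necessarily distinct.
- A comparison or divisibility term holds at $e$ iff it is true when each $|s|$ is read as the size of $s^I(e)$ in $\mathbb N\cup\{\infty\}$. Here $0\cdot\infty=0$, $\infty\le\infty$, and no $q$ divides $\infty$.
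- $[\![s(T)]\!]=\bigcup_{e\in[\![T]\!]}s^I(e)$.

We use $\top$ and the other Boolean operations freely. We write $s\subseteq s'$ for $|s-s'|\le0$, and use equality as an abbreviation for two inequalities or inclusions. Manandhar's $g(x)$ is the collection of $g$ over the term $x$, and his remaining constructs are defined as follows.

$$
\begin{array}{lcl}
f:T&\equiv&f:\{T\}\\
\exists f:T&\equiv&|f\cap T|\ge1\\
\forall f:T&\equiv&f\subseteq T\\
f:\{T_1,\dots,T_n\}_=&\equiv&f:\{T_1,\dots,T_n\}\sqcap(|f|=n)\\
f:g(x)\cup h(y)&\equiv&f=g(x)\cup h(y)\quad\text{(likewise for }\cap)\\
f:\ \supseteq g(x)&\equiv&g(x)\subseteq f\\
f(x)\ne g(y)&\equiv&|f(x)\cap g(y)|=0
\end{array}
$$

The term $\mathrm{all}(T)\equiv(|\neg T|\le0)$ says that $T$ holds everywhere, so recursive type constraints can be stated. The term $1\ \mathrm{dvd}\ |\top|$ says that $U$ is finite. As in Manandhar's logic, a variable names a single node, so (1) constrains the node $x$ only.

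To model sets of sets we reserve a concept $\mathit{Set}$, whose members are *set nodes*, and a relation symbol $\mathit{elt}$. An interpretation, which is now taken to interpret these two symbols as well, is **extensional** if:

- set nodes have no successors except under $\mathit{elt}$;
- distinct set nodes have distinct $\mathit{elt}$-values.

Sets may be nested to any depth, and membership cycles are allowed. If $T$ describes a family of sets, then $\mathit{elt}(T)$ is its union and $\neg(\overline{\mathit{elt}}(T))$ is its intersection.

A term is **consistent** if it has a non-empty denotation in some interpretation. It is **finitely consistent** if the interpretation can be chosen finite, and **extensionally consistent** if it can be chosen finite and extensional.

## 3 Consistency checking

The procedure first flattens the term and then searches for a numerical description of a model.

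### Decomposition

An *axiom* is a term required to hold at every node. A *definition* $C\doteq S$ requires $[\![C]\!]=[\![S]\!]$. Given $T$, we start from the axiom $|T|\ge1$ and apply three rules in order.

**(DName)** Replace each variable, atom and constant $z$ by a new concept $C_z$, with the axiom $|C_z|=1$. Add $\neg(C_z\sqcap C_{z'})$ for distinct atoms and for distinct constants. Add $C_a\to|f|=0$ for all atoms $a$ and relation symbols $f$ of $T$. For extensional consistency, also add $\mathit{Set}\to|f|=0$ for each $f\neq\mathit{elt}$ of $T$.

**(DDef)** Working from the inside out, replace each set description, comparison, divisibility term and collection by a new concept, and record its definition. The argument terms of set descriptions and collections are first named by new concepts, using propositional axioms.

**(DSet)** Replace each definition $C\doteq f:\{C_1,\dots,C_n\}$ by the following axioms, and apply (DDef) to them. The relation symbols $h,g_1,\dots,g_n$ are new, and we call them *auxiliary*.

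$$
\begin{aligned}
&|h|\le n+1,\qquad |g_i|\le1\quad(1\le i\le n),\\
&C\to (f=\textstyle\bigcup_i g_i)\wedge\bigwedge_i(|g_i|=1\wedge g_i\subseteq C_i),\\
&\neg C\to\textstyle\bigvee_i(|f\cap C_i|=0)\ \vee\ \big(h\subseteq f\ \wedge\ |h|\ge1+\sum_i|g_i|\ \wedge\ \bigwedge_i(|h\cap C_i|\ge1\to|g_i|\ge1)\big).
\end{aligned}
$$

The result is a **basic system**. Its axioms are propositional. Its definitions are *numerical* (comparisons and divisibility terms) or collections $C\doteq s(C')$. Every set expression is a Boolean combination of relation symbols and primitive concepts, and no collection mentions an auxiliary symbol.

A model of a basic system is called extensional if distinct set nodes have distinct $\mathit{elt}$-values. Below, $m$ is the number of collections, and "exponential" means at most $2^{P(n)}$ for a fixed polynomial $P$ of the input length $n$.

### Sorts and profiles

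A **type** is a set of primitive concepts that, read as a truth assignment, satisfies the axioms. A **colour** is a set of relation symbols, and its *visible part* omits the auxiliary ones. In a model every node has a type and every ordered pair $(e,d)$ has a colour. Whether $d\in s^I(e)$ depends only on the colour $\chi$ of $(e,d)$ and the type $\tau$ of $d$. When it does, we write $(\chi,\tau)\models s$.

Let $v$ be a visible colour. The pair $(\tau',v)$ **supplies** the collection $C\doteq s(C')$ to the type $\tau$ if $C'\in\tau'$ and $(v,\tau)\models s$.

A **sort** $\sigma$ consists of a type $\tau_\sigma$, a flag *finite* or *infinite*, and a set $W_\sigma$ of at most $m$ pairs $(\tau',v)$. Every collection whose name is in $\tau_\sigma$ must be supplied to $\tau_\sigma$ by a pair in $W_\sigma$. Thus $W_\sigma$ lists incoming edges that each node of the sort is to receive.

Fix a set of sorts with sizes $N_\sigma$. A **profile** $k$ gives a number $k(\sigma,\chi)\in\mathbb N\cup\{\infty\}$ to each sort and colour. It records how many nodes of sort $\sigma$ receive the colour $\chi$ from a given node. We write $k[\sigma,v]$ for the sum of $k(\sigma,\chi)$ over the colours $\chi$ with visible part $v$. The profile is **admissible** for a type $\tau$ if:

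- **(A1)** $\sum_\chi k(\sigma,\chi)=N_\sigma$ for every $\sigma$.
- **(A2)** $k[\sigma,v]=0$ whenever $(\tau,v)$ supplies to $\tau_\sigma$ a collection whose name is not in $\tau_\sigma$.
- **(A3)** For each numerical definition $C\doteq S$, we have $C\in\tau$ iff $S$ is true when each $|s|$ is read as $\sum_{(\chi,\tau_\sigma)\models s}k(\sigma,\chi)$.

Once we know which numbers are infinite, admissibility is a conjunction of linear inequalities in the finite ones. A comparison with an infinite side has a fixed truth value, and a false comparison between finite sides becomes $\ell\ge\ell'+1$. For $q\ \mathrm{dvd}\ \ell$ with $\ell$ finite, we append a quotient and a remainder to the profile. The remainder must be $0$ or lie in $[1,q-1]$, as $\tau$ dictates. These extra coordinates are understood whenever we treat admissibility as a linear system.

### Certificates

A **certificate** has a non-empty set of sorts with sizes $N_\sigma\ge1$, where $N_\sigma=\infty$ exactly for the infinite sorts. It also has a finite list of **blocks** $(\tau_j,\mu_j,k_j)$. A block stands for $\mu_j\in\{1,2,\dots,\infty\}$ nodes of type $\tau_j$ and profile $k_j$. Four conditions must hold.

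- **(C1)** $\sum_{\tau_j=\tau}\mu_j=\sum_{\tau_\sigma=\tau}N_\sigma$ for every type $\tau$.
- **(C2)** Each $k_j$ is admissible for $\tau_j$.
- **(C3)** $N_\sigma\le\sum_{\tau_j=\tau}\mu_j\,k_j[\sigma,v]$ for every finite sort $\sigma$ and every $(\tau,v)\in W_\sigma$.
- **(C4)** Each infinite sort $\sigma$ comes with a non-empty set of *plans*. A plan $\rho$ is a partial map from blocks of multiplicity 1 to visible colours, and:
  - (a) $k_j[\sigma,\rho(j)]=\infty$ whenever $\rho(j)$ is defined;
  - (b) for each plan $\rho$ and each $(\tau,v)\in W_\sigma$, some block $j$ of type $\tau$ has either $\rho(j)=v$, or both $\mu_j=\infty$ and $k_j[\sigma,v]>0$;
  - (c) if all plans are defined at $j$, then each $v$ with $k_j[\sigma,v]>0$ equals $\rho(j)$ for some plan $\rho$.

The *outline* of a certificate consists of its sorts, its plans, the types of its blocks, and a record of whether each number is $0$, $1$, finite and at least $2$, or $\infty$. The procedure guesses an outline of exponential size and tests whether the finite numbers can be filled in.

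## 4 Invariance, Completeness and Termination

This section shows that the procedure decides consistency, and hence also finite consistency.

**Theorem 1 (Invariance).** *Decomposition takes polynomial time. A term is consistent, finitely consistent or extensionally consistent iff its basic system has, respectively, a model, a finite model or a finite extensional model.*

*Proof.* Only (DSet) needs an argument. Put $X=f^I(e)$. The description holds at $e$ iff every $[\![C_i]\!]$ meets $X$ and there is an injection $\iota:X\to\{1,\dots,n\}$ with $d\in[\![C_{\iota(d)}]\!]$ for all $d\in X$.

There is no such injection iff some $H\subseteq X$ with $|H|\le n+1$ meets fewer than $|H|$ of the sets $[\![C_i]\!]$. This is trivial if $|X|>n$, and otherwise it is Hall's theorem.

So the auxiliary values at $e$ can be chosen to satisfy the axioms exactly when $C$ has the truth value of the description. No rule changes the universe or the original relations. ∎

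The nodes of a model may have any number of different profiles. To reduce this number we use the following result.

**Fact A** [Eisenbrand and Shmonin, 2006]. A non-negative integer combination of vectors in $\mathbb Z^u$, whose entries have absolute value at most $E\ge1$, is a non-negative integer combination of at most $2u\log_2(4uE)$ of them.

**Lemma 2 (Balancing).** *Let $A$ be an integer matrix with $u$ columns and entries of absolute value at most $E\ge2$. Any finite family of integer solutions of $Ak\ge b$ can be replaced by an equally long family of integer solutions with the same sum and $O(u^2\log(uE))$ distinct members. The bound does not depend on $b$.*

*Proof.* Among all families with the given length and sum, take one that minimises the sum of the squared Euclidean norms. Let $k,k'$ be two of its members.

Let $\alpha$ range over the rows of $A$ and the unit vectors. Consider the cone of vectors $y$ with $\alpha y\ge0$ whenever $\alpha(k-k')\ge0$, and $\alpha y\le0$ whenever $\alpha(k-k')\le0$. It lies in an orthant. By Cramer's rule it is generated by non-zero integer vectors with entries bounded in absolute value by $\Delta=(uE)^u$. By Carathéodory's theorem, $k-k'=\sum\lambda_i g_i$ with $\lambda_i\ge0$ and at most $u$ generators $g_i$.

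Suppose that some $\lambda_i>1$, and put $y=k-k'-g_i$. Both $g_i$ and $y$ are in the cone, so $\alpha(k-g_i)$ and $\alpha(k'+g_i)$ lie between $\alpha k$ and $\alpha k'$. Hence $k-g_i$ and $k'+g_i$ are solutions. Using them in place of $k,k'$ lowers the sum of squares by $2g_i\cdot y\ge2(\lambda_i-1)\|g_i\|^2>0$, a contradiction.

Any two members therefore differ by at most $u\Delta$ in each coordinate. Fix a member $k_0$ and apply Fact A to the sum of the vectors $(k-k_0,1)$. The last coordinate preserves the length of the family. ∎

**Theorem 3 (Completeness).** *Every certificate yields a model with $\sum_\sigma N_\sigma$ nodes. Conversely, a basic system with a model has a certificate whose outline has exponential size.*

*Proof.* **From a certificate to a model.** Take disjoint countable sets $U_\sigma$ of sizes $N_\sigma$, and give the nodes of $U_\sigma$ the type $\tau_\sigma$. By (C1) we can distribute the nodes of each type among the blocks of that type, with $\mu_j$ nodes in block $j$. Write $k_e$ for the profile of the block of $e$.

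For each $\sigma$ separately, we give visible colours to the pairs in $U\times U_\sigma$ so that:

1. each $e$ sends $v$ to exactly $k_e[\sigma,v]$ nodes of $U_\sigma$;
2. for each $(\tau,v)\in W_\sigma$, each $d\in U_\sigma$ receives $v$ from a node of type $\tau$.

*Let $\sigma$ be finite.* For each $w=(\tau,v)\in W_\sigma$, use (C3) to choose integers $0\le r(e,w)\le k_e[\sigma,v]$ whose sum over the nodes $e$ of type $\tau$ is $N_\sigma$. Form the bipartite multigraph with $r(e,w)$ edges between $e$ and $w$. Each $w$ has degree $N_\sigma$. The neighbours of a node $e$ have distinct colours, so by (A1) its degree is at most $N_\sigma$.

By König's edge colouring theorem the edges split into $N_\sigma$ matchings, each of which must cover $W_\sigma$. Index these matchings by $U_\sigma$. Give $(e,d)$ the colour $v$ when matching $d$ joins $e$ to $(\tau,v)$. This secures property 2. No pair has received two colours, and $e$ has used $v$ at most $k_e[\sigma,v]$ times. By (A1) the remaining pairs can be coloured to secure property 1.

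*Let $\sigma$ be infinite.* Split $U_\sigma$ into infinite parts $U_\rho$, one for each plan. Whenever $\rho(j)$ is defined, the single node of block $j$ sends $\rho(j)$ to all of $U_\rho$. If all plans are defined at $j$, then (a) and (c) give property 1 for this node. Otherwise infinitely many of its pairs remain. We colour them with the counts $k_j[\sigma,\cdot]$, and by (a) the totals are still right.

Next consider the countably many triples $(d,j,v)$ with $d\in U_\sigma$, $\mu_j=\infty$ and $k_j[\sigma,v]>0$. Give each triple its own node of block $j$, and let that node send $v$ to $d$. Property 2 now follows from (b). Each node not yet finished has at most one coloured pair, so we can complete the colouring to satisfy property 1.

Finally, subdivide each visible colour according to $k_e(\sigma,\chi)$ to obtain the auxiliary relations. Every node $e$ now has profile $k_e$, and the numerical definitions hold by (A3). For a collection $C\doteq s(C')$, condition (A2) gives $[\![s(C')]\!]\subseteq[\![C]\!]$ and property 2 gives the reverse inclusion.

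**From a model to a certificate.** For each node $d$ and each collection $s(C')$ containing it, choose a witness $e\in[\![C']\!]$ with $d\in s^I(e)$. Let $W(d)$ consist of the pairs (type of $e$, visible colour of $(e,d)$) for these witnesses. Classify nodes by their type and by $W(d)$. Each finite class becomes a finite sort.

Let $F$ be the finite set of nodes whose type occurs only finitely often. Divide each infinite class into finitely many *cells*, according to the visible colour received from each node of $F$. The finite cells, if there are any, together form a finite sort. The infinite cells together form an infinite sort.

Every node now has an admissible profile. The inequalities (C3) hold when summed over individual nodes, because each node of the sort has its witnesses. We form three kinds of block.

*Blocks used in plans.* Let $\sigma$ be infinite. For each of its cells $Z$, let $F_Z$ consist of those chosen witnesses of one member of $Z$ that lie in $F$. These nodes, at most $m$ in number, serve as witnesses for every member of $Z$.

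Select one cell $Z_0$. For each $e\in F_{Z_0}$ and each visible colour that $e$ sends into $\sigma$, also select a cell that receives this colour from $e$. For each selected cell $Z$, take the plan with domain $F_Z\cup F_{Z_0}$ that records the visible colours sent to $Z$. Every node in such a domain becomes a block of multiplicity 1. There are exponentially many of these blocks and plans.

Condition (a) holds because the cells are infinite. Condition (c) holds because a node in all the domains lies in $F_{Z_0}$. Condition (b) holds for the types that occur finitely often.

*Infinite blocks.* Let $\tau$ occur infinitely often. For each $(\sigma,v)$ such that some node of type $\tau$ has $k[\sigma,v]>0$, take one such profile with multiplicity $\infty$. This gives (C1), (C3) and (b) for $\tau$.

*The rest of $F$.* Group the remaining nodes by their type and by which of the sizes $|s|$ in the numerical definitions are infinite. Within a group, raise to $\infty$ every entry that is infinite for some member. Such an entry contributes only to sizes that are already infinite throughout the group. Admissibility is therefore preserved, and no entry at a finite sort changes.

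The finite entries of all members of the group now solve one linear system, with exponentially many columns and exponentially bounded coefficients. Lemma 2 replaces the group by exponentially many blocks. The number of nodes and the sum of their finite entries are unchanged, so (C1) and (C3) hold. ∎

A **prequadratic system** is a conjunction of linear inequalities with integer coefficients and constraints $y\le z\cdot z'$, over unknowns in $\mathbb N$.

**Fact B** [Givan, McAllester, Witty and Kozen, 2002]. Solvability of prequadratic systems is in NEXPTIME.

**Theorem 4 (Termination).** *Consistency and finite consistency are in 2NEXPTIME.*

*Proof.* Guess an outline of exponential size. It determines whether (C4) holds, and it decides each equation or inequality with an infinite side. What remains of (C1) and (C2) is linear, as is agreement with the outline. In (C3), replace each finite product by a new unknown that is required to be at most that product. The result is a prequadratic system of exponential size, and Fact B applies. Theorems 1 and 3 give correctness. For finite consistency, conjoin $1\ \mathrm{dvd}\ |\top|$ to the term. ∎

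## 5 Extensional sets

In this section all models and certificates are finite. Extensionality limits how many nodes can share a profile, so Lemma 2 can no longer be applied freely.

A *set type* is a type containing $\mathit{Set}$. Its admissible profiles use only the visible colours $\emptyset$ and $\{\mathit{elt}\}$. The **trace** of such a profile is the vector $p$ with $p(\sigma)=k[\sigma,\{\mathit{elt}\}]$. The **capacity** of $p$ is $\prod_\sigma\binom{N_\sigma}{p(\sigma)}$, the number of sets with that trace. We add one condition on certificates.

- **(C5)** For every trace, the blocks of set type with that trace have total multiplicity at most its capacity.

An extensional model, with one block for each node, gives a certificate satisfying (C5). For the converse we use an argument in the style of Baranyai [1975].

**Lemma 5.** *A finite certificate satisfying (C5) yields an extensional model with $\sum_\sigma N_\sigma$ nodes.*

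*Proof.* Create the nodes as in Theorem 3. Colour the pairs that leave non-set nodes as before, using those members of $W_\sigma$ whose type is not a set type.

By (C5) we can give the set nodes $e$ distinct sets $X_e$ with the required traces. For a set type $\tau$, let $\deg_\tau(d)$ count the nodes $e$ of type $\tau$ with $d\in X_e$. Choose the sets to minimise $\sum_{\tau,d}\deg_\tau(d)^2$. We claim that $|\deg_\tau(d)-\deg_\tau(d')|\le1$ whenever $d,d'$ have the same sort.

Let $\pi$ exchange $d$ and $d'$. Consider the set nodes whose set contains exactly one of $d,d'$. Form a multigraph on the set types and one extra vertex, as follows. Two such nodes $e,e'$ with $X_{e'}=\pi X_e$ give an edge between their types. A node without such a partner gives an edge between its type and the extra vertex. Direct each edge out of the type of a node whose set contains $d$, and into the type of a node whose set contains $d'$. Then $\deg_\tau(d)-\deg_\tau(d')$ is the outdegree of $\tau$ minus its indegree.

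Reversing an edge amounts to applying $\pi$ to its one or two sets. This keeps all sets distinct. It also preserves the traces, the degrees of all other nodes, and each sum $\deg_\tau(d)+\deg_\tau(d')$.

Every multigraph can be oriented so that indegree and outdegree differ by at most 1 at each vertex: pair the vertices of odd degree by temporary edges and follow Euler tours. If the claim failed, such an orientation would lower the sum of squares. This proves the claim.

If $(\tau,\{\mathit{elt}\})\in W_\sigma$, then (C3) says that $\deg_\tau$ has average at least 1 on $U_\sigma$. By the claim it is positive throughout $U_\sigma$. For $(\tau,\emptyset)\in W_\sigma$, the same argument applies to the number of sets of type $\tau$ that omit $d$. So all witnesses exist, and we finish as in Theorem 3. ∎

To bound the size of a model we need one more result on integer programs.

**Fact C** [Schrijver, 1986, Theorem 17.1]. Let $Az\le b$ be an integer system in $u$ unknowns, and let $\Delta$ bound the absolute values of the subdeterminants of $[A\ b]$. The convex hull of its integer solutions has the form $\mathrm{conv}(X)+\mathrm{cone}(Y)$, where $X$ and $Y$ are finite sets of integer vectors with entries of absolute value at most $(u+1)\Delta$.

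**Lemma 6.** *A basic system with a finite extensional model has one with at most triply exponentially many nodes.*

*Proof.* The idea is to keep the small numbers of the model fixed and to make all large numbers comparable to one parameter $t$. Products of two large numbers, and most capacities, then exceed the size of the whole model.

Choose an exponential $D\ge8$ that bounds the numbers of types, sorts and colours, the length and the coefficients of the system, and the number of auxiliary successors of a node. Put

$$B_0=2^D,\qquad B_{i+1}=B_i^{\kappa}.$$

We use two parameters $\kappa,H=D^{O(1)}$, on which none of the $O(1)$ exponents below depends. Take $\kappa\ge4$ so large that every bound $B_i^{D^{O(1)}}$ met below is at most $B_{i+1}$. The value of $H$ is determined in step 3. Fix an extensional model, with its sorts and profiles.

**Step 1: large sorts.** For some $i_0\le DH$, no $N_\sigma$ lies in $(B_{i_0},B_{i_0+H}]$. Call $\sigma$ *large* if $N_\sigma>B_{i_0+H}$ and *small* otherwise. The *defect* of a set node with trace $p$ is

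$$\sum_{\sigma\text{ large}}\min\big(p(\sigma),\,N_\sigma-p(\sigma)\big).$$

A set node of defect at most 1 is *thin*. Every other set node has a *reason* for not being thin: either a large sort with $2\le p(\sigma)\le N_\sigma-2$, or two large sorts with $1\le p(\sigma)\le N_\sigma-1$.

Group all nodes that are not thin by their type and, for set nodes, by a chosen reason. Apply Lemma 2 to each group, including the reason among the inequalities. This gives $D^{O(1)}$ *ordinary blocks*.

**Step 2: shapes.** In each large sort, a thin node sends one *main* colour, $\emptyset$ or $\{\mathit{elt}\}$, to all but at most $D+1$ nodes. Its *shape* records its type, its main colours and all the other entries of its profile. There are at most $B_{i_0}^{D^{O(1)}}\le B_{i_0+1}$ shapes. By (A1), a shape determines the profile as an affine function of the large sizes.

The *home* $\eta$ of a shape is the large sort in which its defect lies. If the defect is 0, the home is a dummy with $N_\eta=1$. The trace of the shape has capacity $\gamma N_\eta$, where

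$$\gamma=\prod_{\sigma\text{ small}}\binom{N_\sigma}{p(\sigma)}.$$

Shapes with equal traces have equal homes. Whether two shapes have equal traces does not depend on the large sizes, provided these are at least 3.

The contribution of a thin node to an inequality (C3) has the form

$$w^0+w^1N_\sigma+w^2(N_\sigma-1),$$

where $0\le w^0\le B_{i_0}$ and $w^1,w^2\in\{0,1\}$ depend only on its shape. The *weight* of a shape lists these three numbers for every inequality, together with the indicator vector of its type. Weights have dimension $D^{O(1)}$, and the thin nodes enter (C1) and (C3) only through their total weight.

The products in (C3) are now $\mu_jk_j[\sigma,v]$ for ordinary blocks, and the products of a coordinate of the total weight with $N_\sigma$ or $N_\sigma-1$. Call their factors, together with all the $N_\sigma$, the *key numbers*. There are $D^{O(1)}$ of them.

**Step 3: a second gap.** Let $V_i(\eta)$ be the linear span of the weights of those shapes with home $\eta$ that occur more than $B_iN_\eta$ times. These spaces decrease with $i$, and for each $i$ their dimensions sum to $D^{O(1)}$.

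Consider $i=i_0+1,i_0+4,i_0+7,\dots$. Each key number lies in at most one of the intervals $(B_i,B_{i+3}]$, and the dimensions can drop only $D^{O(1)}$ times. So for a suitable $H=D^{O(1)}$ there is an $i$ with $i_0<i\le i_0+H-3$ such that:

- no key number lies in $(B_i,B_{i+3}]$;
- $V_i(\eta)=V_{i+3}(\eta)$ for every $\eta$.

Call a shape *free* if it occurs more than $B_{i+2}N_\eta$ times in the given model. By extensionality, a free shape has $\gamma>B_{i+2}$.

Choose a basis of $V_{i+3}(\eta)$ from the weights of shapes with home $\eta$ that occur more than $B_{i+3}N_\eta$ times. Let $w$ be the weight of a non-free shape with home $\eta$ that occurs more than $B_iN_\eta$ times. By Cramer's rule, some multiple $\delta w$ with $1\le\delta\le B_i$ is an integer combination of the basis, with coefficients of absolute value at most $B_i$.

Trade $\delta$ copies of this shape for that combination until fewer than $\delta$ copies remain, and do so for every such shape. The count of a basis shape changes by at most $B_i^2B_{i+2}N_\eta\le B_{i+3}N_\eta$, so it stays positive. The total weight is unchanged. Each non-free shape now occurs at most $B_iN_\eta$ times, and no more often than before.

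**Step 4: bundles.** For each home $\eta$, list the copies of its non-free shapes so that equal traces are consecutive and equal shapes are consecutive. Deal them cyclically into $N_\eta$ *bundles*, some possibly empty.

A bundle contains at most $\gamma$ copies with a given trace, since there were at most $\gamma N_\eta$ in all. It contains at most $B_i$ copies of each shape, so its total weight has entries at most $B_i^3$. For each home, keep one bundle of each weight that occurs. Whatever new value $N_\eta$ receives, any $N_\eta$ kept bundles, with repetitions, will respect the capacities.

**Step 5: a linear system.** We form a system $\Lambda$ over the non-negative integers. It has a *count* for each kept bundle and each free shape. It has $D^{O(1)}$ further unknowns: the numbers in the ordinary blocks, the total weight, the key numbers, the necessary quotients, and one unknown $y$ for each product in (C3). The constraints are as follows.

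- Each key number satisfies its defining linear equation. Those at most $B_i$, which include the small sizes, are *fixed* at their present values.
- Each $N_\sigma$ keeps its residue modulo every modulus in the basic system.
- The ordinary blocks are admissible and satisfy their reasons.
- All shapes in use are admissible. Given the residues, these are linear inequalities in the sizes.
- The bundles with home $\eta$ number $N_\eta$, and the weights of all bundles and free shapes add up to the total weight.
- (C1) holds, and (C3) holds with each product replaced by its unknown $y$.
- If a product has a fixed factor, its unknown $y$ is at most that product.

The previous steps give an integer solution of $\Lambda$ in which every unfixed key number exceeds $B_{i+3}$.

The coefficients and constants of $\Lambda$ are bounded by $B_i^{O(1)}$, and it has at most $B_i^{D^{O(1)}}$ unknowns. Apart from their own non-negativity constraints, the counts occur in only $D^{O(1)}$ rows. Take a non-zero subdeterminant and expand it along those non-negativity rows. At most $D^{O(1)}$ count columns can remain, because they are linearly independent. The remaining determinant therefore has order $D^{O(1)}$, and its absolute value is at most $B_i^{D^{O(1)}}$.

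**Step 6: scaling.** Apply Fact C to $\Lambda$ and take $z_0\in X$. In our solution each unfixed key number exceeds its value at every point of $X$, so some vector of $Y$ is positive in that coordinate. All vectors of $Y$ are non-negative. Let $r$ be the sum of one such vector for each unfixed key number. The entries of $z_0$ and $r$ are at most $B_{i+1}$.

Put $t=B_{i+1}^2$ and consider the integer solution $z_0+tr$. Every unfixed key number is now at least $t$, and every unknown is at most $2tB_{i+1}\le t^2$. So each $y$ is at most its product, even when neither factor is fixed.

Take the ordinary blocks and one block for each shape, omitting empty blocks. They form a certificate whose number of nodes $M$ satisfies

$$M\le2DtB_{i+1}\le\binom t2\le B_{i+2}.$$

Condition (C5) is automatic for a trace of capacity at least $M$. This covers the ordinary set blocks, whose reasons give capacity at least $\binom t2$. It also covers the free shapes, which have $\gamma>B_{i+2}$. Every other trace is used only by bundles, and step 4 applies.

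Lemma 5 now gives an extensional model with at most $B_{i+2}$ nodes. Since $i=D^{O(1)}$, we have $\log_2B_{i+2}=D\kappa^{i+2}=2^{D^{O(1)}}$. ∎

**Theorem 7.** *Extensional consistency is in 2NEXPTIME.*

*Proof.* By Lemma 6 it suffices to consider models with at most $2^L$ nodes, where $L$ is doubly exponential. Call a trace *scarce* if $\min(p(\sigma),N_\sigma-p(\sigma))\le L$ for every $\sigma$. There are at most $(2L+2)^D$ scarce traces, a doubly exponential number. Every other trace has capacity above $2^L$, since $\binom Np\ge2^{\min(p,N-p)}$.

Group the nodes of such a model by type. Divide the set nodes further, by their trace if it is scarce, and otherwise by a chosen sort with $L<p(\sigma)<N_\sigma-L$. Apply Lemma 2 to each group, including these conditions among the inequalities. This gives a certificate that satisfies (C5) and can be written in doubly exponentially many bits.

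Guess such a certificate. Check that it has at most $2^L$ nodes, that it satisfies (C1)–(C3), and that (C5) holds for its scarce traces. Their capacities have $O(DL^2)$ bits and can be computed within the time bound. Lemma 5 gives soundness. ∎

## 6 2NEXPTIME-completeness

We now show that the upper bounds are optimal. We use a recent result that refutes the conjecture of Givan et al. that prequadratic solvability is in NP.

**Fact D** [PQ, 2026]. Solvability of prequadratic systems is NEXPTIME-hard under polynomial-time many-one reductions.

**Theorem 8 (2NEXPTIME-Completeness).** *Consistency, finite consistency and extensional consistency are each 2NEXPTIME-complete. Hardness holds for terms with a single collection.*

*Proof.* The upper bounds are Theorems 4 and 7.

Let $\mathcal L\in\mathrm{2NEXPTIME}$. By padding and Fact D, a deterministic machine can compute from a word $w$, in exponential time, a prequadratic system that is solvable iff $w\in\mathcal L$. We build a term that both runs this machine and solves its output.

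*Normal form.* We may assume that the unknowns come in triples $z_{b,0},z_{b,1},z_{b,2}$ for $b<2^n$, that the product constraints are exactly

$$z_{b,0}\le z_{b,1}\,z_{b,2}\qquad(b<2^n),\tag{2}$$

and that all other constraints have the form $z=1$ or $z=z'+z''$. Slack unknowns and repeated doubling bring the linear part into this form. Each unknown is then placed in position 1 of a triple of its own. Each original product constraint gets a triple of copies, made by adding an unknown that satisfies $z=z+z$.

Choose $n$, polynomial in $|w|$, so that a one-tape version of the machine uses fewer than $2^n$ steps and cells. Once halted, it repeats its last configuration. It *announces* each equation by entering a special state on cell 0 while the next $3n+7$ cells hold the equation: one bit for its form and three addresses of $n+2$ bits.

*Comparing two nodes.* For each primitive concept $C$ used below, take a relation symbol $r_C$ with the axioms

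$$C\to|\overline{r_C}|=0,\qquad\neg C\to|r_C|=0.$$

Then $r_C^I(e)$ is $U$ or $\emptyset$ according to whether $C$ holds at $e$. So every propositional formula $\psi(e,d)$ in the concepts of two nodes gives a set expression whose value at $e$ is $\{d:\psi(e,d)\}$. Equality and successor of binary numbers have such formulas of polynomial size.

*The computation.* Nodes of a concept $\mathit{Cell}$ carry an $n$-bit time, an $n$-bit position and exactly one content, which is a tape symbol with an optional state. Using constraints $|s|\ge1$, we require that:

- a cell $(0,0)$ exists;
- for each cell $(t,j)$, cells $(t+1,j)$ and $(t,j+1)$ exist if they are in range;
- the cells at time 0 carry the initial configuration;
- a cell $(t+1,j)$ has the content that the machine prescribes from the contents found at $(t,j-1)$, $(t,j)$ and $(t,j+1)$, omitting positions out of range.

By induction on time, every cell has the correct content.

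*The unknowns.* Nodes of a concept $\mathit{Tok}$ carry an address $(b,i)$, and $z_{b,i}$ is the number of tokens with that address. Let $\mathit{Tok}_i$ describe the tokens whose second component is $i$. At a token $(b,1)$ we require that all $f$-successors are tokens $(b,0)$, and that $|f|$ is at most the number of tokens $(b,2)$. We also require

$$\mathit{Tok}_0\subseteq f(\mathit{Tok}_1).$$

Such an $f$ exists iff, for every $b$, a set of size $z_{b,0}$ can be covered by $z_{b,1}$ subsets of size at most $z_{b,2}$. This is (2).

*The equations.* A cell in the announcing state carries $3n+7$ further bits. Each must agree with the content of the corresponding cell at the same time. These bits define three sets of tokens, and the cell requires the announced equation between their sizes.

Let $T$ be the conjunction of $\mathrm{all}(S)$ over all these axioms $S$, together with $1\ \mathrm{dvd}\ |\top|$ and $\mathrm{all}(\neg\mathit{Set})$. The last two conjuncts make the three notions of consistency coincide. A model of $T$ yields a solution of the system. Conversely, a solution yields a model, with one node for each cell and $z_{b,i}$ tokens for each address. The term is computable in polynomial time and contains one collection. ∎

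## 7 Two undecidable extensions

Conditions (C3) and (C5) bound sizes by products only from above. Two natural constructs would make these bounds exact.

- $\mathrm{disj}(f,T)$ says that the sets $f^I(e)$, for $e\in[\![T]\!]$, are pairwise disjoint. This is the collected form of Manandhar's disjoint union.
- $\mathrm{pow}(T)$ says that every subset of $[\![T]\!]$ is the $\mathit{elt}$-value of a set node.

The argument for the first adapts the one of Baader et al. [2020] for inverse attributes.

**Theorem 9.** *With $\mathrm{disj}$, all three consistency problems are undecidable. With $\mathrm{pow}$, extensional consistency is undecidable.*

*Proof.* Solvability over $\mathbb N$ of systems of equations $X=1$, $Z=X+Y$ and $Z=XY$, with $X,Y$ distinct unknowns, is undecidable [Matiyasevich, 1993]. Represent the unknowns by the sizes of pairwise disjoint concepts in a finite universe. The linear equations are already terms.

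With a new relation symbol $f$, the equation $Z=XY$ is expressed by

$$\mathrm{all}(X\to|f|=|Y|)\sqcap\mathrm{disj}(f,X)\sqcap(|Z|=|f(X)|).$$

Given a solution, we obtain $f$ by dividing $Z$ into $|X|$ parts of size $|Y|$.

In an extensional interpretation the same equation is expressed by $\mathrm{pow}(X\sqcup Y)\sqcap(|Z|=|P|)$, where

$$P\equiv\mathit{Set}\sqcap\mathit{elt}:\{X,Y\}.$$

Given a solution, we interpret the unknowns by non-set nodes and add a set node for every set of these nodes. ∎

## 8 Related Work

Boolean algebra with linear cardinality constraints is NP-complete [Kuncak and Rinard, 2007]. Baader [2017] applied such constraints to the successors of each node, and $\mathcal{ALCSCC}^{++}$ [Baader, Bednarczyk and Rudolph, 2020] lets them mention the whole universe as well. That logic is the closest predecessor of ours. It corresponds to our terms without collections, read over finite interpretations without extensionality. Theorem 8 shows that one collection raises its complexity by an exponential. The part of QFBAPA-Rel [Yessenov, Piskac and Kuncak, 2010] that concerns binary relations and unary functions is also included, since $f(T)$ is an image and $\exists f:T$ is a preimage.

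Rounds [1988] and Pollard and Moshier [1990] treat sets as values in their own right, with semantics different from ours. Decision procedures for extensional sets go back to Ferro, Omodeo and Schwartz [1980], and Cantone, Ferro and Schwartz [1987] handle the general union operator. These procedures concern well-founded sets, so Theorem 7 neither contains them nor follows from them.

Equations between relational paths that start at an arbitrary node lead to undecidability [Schmidt-Schauß, 1989]. Collections avoid such equations, because their value does not depend on the node at which they are used.

Several of our methods are borrowed. Describing models by counts of types and profiles is standard for counting logics [Pratt-Hartmann, 2005]. The reduction of set constraints to prequadratic systems, and the idea of satisfying products by scaling along an unbounded direction, are due to Givan et al. [2002]. The exchange in Lemma 2 follows the proximity argument of Cook, Gerards, Schrijver and Tardos [1986]. Our contributions are the certificates that reconcile collections with size comparisons over finite and infinite universes, the bound on extensional models, and the simulation in section 6.

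## 9 Summary and Conclusions

Decidability of the logic of set descriptions and set operations survives full negation, unrestricted universal quantification, cardinality arithmetic and collections. Over finite interpretations it also survives nested extensional sets. In each case consistency is 2NEXPTIME-complete. Disjoint collections lead to undecidability, as do power sets in the extensional case.

We have not treated extensionality over infinite universes. Nor have we required membership to be well-founded, although a fixed bound on the depth of nesting can be stated within the logic. We leave both questions open.
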